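# Near-Optimal High-Probability Regret on Every Sequence of Feedback Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial online learning with $K$ actions and $T$ rounds, where losses are unrestricted and the feedback mechanism is arbitrary and changes in every round. We determine the minimax regret of every individual sequence of mechanisms up to $\mathrm{polylog}(KT)$ factors. It is the largest advantage that can be planted on a random action subject to two constraints on leaked information. A single algorithm attains this value on all sequences simultaneously. It sees each mechanism only when its round begins, faces an adaptive adversary, and succeeds with high probability. The matching lower bound holds for the expected regret of a learner who knows the whole sequence and faces an oblivious adversary. For time-varying directed feedback graphs, the characterization becomes explicit, needs no observability assumption, and is attained by solving one convex program in $K$ variables per round. It also shows that reversing a graph sequence can change the minimax regret by a power of $T$.

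**Keywords:** feedback graphs, partial monitoring, high-probability regret, instance optimality

## 1 Introduction

In online learning with partial feedback, a learner repeatedly picks one of $K$ actions, pays its loss, and receives some information about the loss vector. Feedback graphs (Mannor and Shamir, 2011) are a central example: an action reveals the losses of its out-neighbors. For a fixed graph and a long horizon, the minimax regret is $\tilde\Theta(\sqrt{\alpha T})$ in the strongly observable case and $\tilde\Theta(d^{1/3}T^{2/3})$ in the weakly observable case (Alon et al., 2015). Here $\alpha$ is the independence number and $d$ is the weak domination number.

Luo et al. (2023) obtained high-probability versions of both rates for time-varying graphs. Their leading terms are $(\sum_t\alpha_t)^{1/2}$ and $(T\sum_t d_t)^{1/3}$, with only logarithmic dependence on $K$. These bounds are tight when one hard graph is repeated, but on a given sequence they can be far from the truth. Alon et al. (2017) had already asked for a characterization that applies to sequences. The same question arises for any kind of feedback:

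*What is the optimal regret on a given sequence of feedback mechanisms, and can it be achieved with high probability without knowing the sequence?*

We answer both parts up to logarithmic factors (see Table 1).

- In Section 3, we define a complexity $\mathsf C$ of a sequence. We give one algorithm whose regret is $\tilde O(\mathsf C)$ with high probability, with $\mathsf C$ evaluated on the sequence that actually occurs.
- In Section 4, we show that every learner has expected regret $\Omega(\mathsf C/\log^2T)$ against an oblivious adversary, even if it knows the sequence. So on every sequence, an unknown future, an adaptive adversary and high confidence together cost only logarithmic factors.
- In Section 5, we specialize to directed graphs. We give an explicit formula, an efficient implementation, and a sequence whose minimax regret drops from $\tilde\Omega(T^{7/12})$ to $\tilde O(\sqrt T)$ when it is reversed.

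**Table 1.** Comparison with earlier results. Tightness is up to logarithmic factors.

| Work | Feedback | Guarantee | Shown tight for |
|---|---|---|---|
| Alon et al. (2015) | graphs | expectation | a fixed graph, $T\ge K^3$ |
| Kocák and Carpentier (2023) | graphs with all self-loops | expectation | a fixed graph, every $T$ |
| Luo et al. (2023) | time-varying observable graphs | high probability | worst-case sequences |
| **This paper** | arbitrary, time-varying | high probability | every sequence |

**Techniques.** In each round, a minimax problem supplies both regret estimators and a hard one-round instance. Adding up the one-round values can overestimate the regret, because the hard instances of different rounds need not fit together. We design the weights so that either these instances combine into a lower bound for the whole sequence, or the learner gets ahead of every action and restarts for free. For the lower bound, the main obstacle is that a learner who detects the planted action might earn large negative regret. We remove this possibility using the dual prices of an assignment problem.

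**Related Works.** High-probability bounds for feedback graphs are due to Neu (2015), Alon et al. (2017) and Luo et al. (2023). Eldowa et al. (2023) sharpen logarithmic factors, and Zhang et al. (2026) prove small-loss bounds for a fixed graph. Rangi and Franceschetti (2019), studying switching costs, give lower bounds for graph sequences through common independent sets. The closest work on graphs is Kocák and Carpentier (2023). Their distinction between exploring with good actions and with bad actions is the fixed-graph counterpart of our two leakage constraints.

For a fixed general game, Bartók et al. (2014) classify the dependence on $T$. Foster et al. (2022) give upper and lower bounds through the decision-estimation coefficient, with a lower bound for learners satisfying a tail condition. These results concern repetitions of one problem.

Several of our ingredients come from earlier work.

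- The one-round problem is a variant of exploration by optimization (Lattimore and Szepesvári, 2020; Lattimore and György, 2021; Foster et al., 2022). Comparing advantage with information goes back to Russo and Van Roy (2016).
- The potential adapts the strategies of Dawid et al. (2011) for protecting a running maximum.
- Action-dependent learning rates appear in Gaillard et al. (2014) and Bubeck et al. (2017).
- Raising weights according to dual prices comes from online covering (Buchbinder and Naor, 2009). Assignment prices are due to Shapley and Shubik (1971).

## 2 Problem Setup and Notations

Let $K,T\ge2$. A *game* $\Gamma$ consists of a finite outcome set $\mathcal X$, a loss map $\ell:\mathcal X\to[0,1]^K$, and distributions $P_a(\cdot\mid x)$ on a finite signal set, one for each action $a\in[K]$ and outcome $x$. We assume that **losses are unrestricted**: every vector in $\{0,1\}^K$ equals $\ell(x)$ for some $x$. Nothing is assumed about the signal distributions.

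In round $t$, the adversary announces a game $\Gamma_t$ and secretly picks an outcome $x_t$, whose loss vector we call $\ell_t$. Both choices may depend on the past. The learner picks $i_t$ and sees only a signal $\sigma_t\sim P_{i_t}(\cdot\mid x_t)$. The regret is
$$\mathrm{Reg}=\sum_{t=1}^T\ell_{t,i_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.$$

**Benchmark.** For a fixed sequence of games, let
$$R^*(\Gamma_{1:T})=\inf_{\text{learner}}\ \max_{x_1,\dots,x_T}\ \mathbb E[\mathrm{Reg}],$$
where the learner may depend on the entire sequence.

**Examples.** For an announced feedback graph, $\mathcal X=\{0,1\}^K$ and the signal lists the losses of the out-neighbors. Outcomes may also carry more than losses. If the outcome includes a graph from an announced class, we get the uninformed setting, or the hidden-graph setting of Cohen et al. (2016) when the signal omits the graph. Other examples are random graphs with known distributions, noisy or corrupted reports, sums of losses, comparisons and rankings.

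**Why losses are unrestricted.** Without some such assumption, no online learner can compete with $R^*$. Take two actions, with arbitrary losses and no feedback for $T/2$ rounds. Follow this by $T/2$ games whose only outcome gives loss $0$ to action $b$ and loss $1$ to the other. Always playing $b$ shows that $R^*=0$. A learner who does not know $b$ has expected regret at least $T/4$ for one of its two values.

**Other Notations.** We write $\Delta_K$ for the simplex, $e_i$ for a basis vector, and $z_+=\max\{z,0\}$. The maps $\ell$ and $P_a$ extend linearly to distributions on outcomes, and we omit their round index. The squared Hellinger distance is $H^2(P,Q)=\sum_\sigma(\sqrt{P(\sigma)}-\sqrt{Q(\sigma)})^2$. We abbreviate $H^2(P_a(\cdot\mid\mu),P_a(\cdot\mid\nu))$ as $H_a^2(\mu,\nu)$.

For $\lambda\in\Delta_K$ and outcome distributions $\nu=(\nu_1,\dots,\nu_K)$ with mixture $\bar\nu=\sum_i\lambda_i\nu_i$, define the *advantage*
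$$\mathrm{adv}(\lambda,\nu)=\sum_i\lambda_i\big(\ell_i(\bar\nu)-\ell_i(\nu_i)\big).$$
The notation $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors.

## 3 High-Probability Regret for Arbitrary Feedback Sequences

Suppose the adversary draws a secret action $i\sim\lambda$ and favors it until a deadline $\tau_i$. Our complexity measures how much it can favor $i$ without being noticed.

**Definition 1.** A *planting* consists of a prior $\lambda\in\Delta_K$, deadlines $\tau_i\in\{0,\dots,T\}$, and outcome distributions $\nu_{t,i}$ for $\Gamma_t$. With $\mu_t=\sum_i\lambda_i\nu_{t,i}$, we require $\nu_{t,i}=\mu_t$ for $t>\tau_i$. The *leakage* of action $a$ in round $t$ is
$$J_t(a)=\sum_i\lambda_iH_a^2(\mu_t,\nu_{t,i}).$$
The planting has *size* $R$ if
$$\sum_{t=1}^T\mathrm{adv}(\lambda,\nu_t)\ge R,\qquad J_t(a)\le\frac1R\ \ \text{for all }t,a,\qquad\sum_{t\le\tau_a}J_t(a)\le1\ \ \text{for all }a.\tag{1}$$
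The complexity $\mathsf C(\Gamma_{1:T})$ is the supremum of the sizes of plantings.

The two leakage constraints correspond to the two kinds of exploration that a learner with regret $R$ can afford. It can make $R$ arbitrary plays, and it can keep playing an action for as long as that action remains a contender.

**One round.** The algorithm uses the current game only through the following object.

**Definition 2.** Fix a game, weights $q\in\Delta_K$ and scales $h_1,\dots,h_K\ge4$. Put $\beta=\sum_iq_ih_i/\min_ih_i$. Consider a distribution $p\in\Delta_K$, estimators $\hat r_i(a,\sigma)$, a cost $g\in[0,6]$ and prices $I\in[0,1]^K$. Let $\mathbb E_x$ average over $a\sim p$ and $\sigma\sim P_a(\cdot\mid x)$, and set
$$r_i(x)=\langle p-e_i,\ell(x)\rangle,\qquad d_i(x)=\mathbb E_x[\hat r_i]-r_i(x).$$
We call $(p,\hat r,g,I)$ a *plan* if the following hold.

- **(P1)** For all $i$ and $x$: $|\hat r_i|\le5h_i$, $\ d_i(x)\ge0$, and $\mathrm{Var}_x(\hat r_i)\le4h_id_i(x)$.
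- **(P2)** For all $x$, each of $\langle q,r(x)\rangle$, $\langle q,d(x)\rangle$ and $\langle q,I\rangle$ is at most $g$.
- **(P3)** There are $\nu_1,\dots,\nu_K$, with $\bar\nu=\sum_iq_i\nu_i$, such that $\mathrm{adv}(q,\nu)\ge g/24$ and $\sum_iq_ih_iH_a^2(\bar\nu,\nu_i)\le16\beta I(a)$ for all $a$.

So $\hat r_i$ overestimates the regret to action $i$, and $g$ bounds the average cost of the round. Property (P3) justifies this cost by a one-round instance whose leakage is controlled by $I$.

**Lemma 3.** A plan exists for every game, all weights and all scales.

**The algorithm.** Each action has a *level* $k_i$, a *record* $M_i$ and a *drawdown* $u_i$. The drawdown measures how far the estimated regret to $i$ lies below its running maximum.

> **Algorithm 1**
>
> **Input:** $\delta\in(0,1)$. Set $\Lambda=4\ln(2KT/\delta)$, $U=10\Lambda$ and $h=6U\sqrt T$, and start an epoch.
>
> **To start an epoch:** set $\eta=1/(100\Lambda h)$, and $k_i=0$, $u_i=0$, $M_i=1/(KT)$ for all $i$.
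>
> **For** $t=1,\dots,T$:
>
> 1. If $n$ actions have level $0$, set $M_i\leftarrow\max\{M_i,1/n\}$ for each of them.
> 2. Let $h_i=2^{k_i}h$, $\ \eta_i=2^{-k_i}\eta$, $\ w_i=2^{-k_i}M_i/(1+u_i)^2$, and $q_t=w/\|w\|_1$.
> 3. Receive $\Gamma_t$ and compute a plan $(p_t,\hat r_t,g_t,I_t)$ for $q_t$ and $(h_i)$.
> 4. Play $i_t\sim p_t$, observe $\sigma_t$, and let $z_i=\eta_i\hat r_{t,i}(i_t,\sigma_t)$.
> 5. For all $i$, set $M_i\leftarrow M_i\exp\big(\tfrac12(z_i-u_i)_++\eta_iI_t(i)\big)$, and then $u_i\leftarrow(u_i-z_i)_+$.
> 6. For each $i$ with $1+u_i>U$, set $k_i\leftarrow k_i+1$, $\ u_i\leftarrow0$ and $M_i\leftarrow1/(KT)$.
> 7. If the costs $g_s$ of this epoch sum to more than $h/U$, the epoch *overflows*: double $h$ and start a new epoch. Otherwise, if no action has level $0$, start a new epoch with the same $h$.

A *stage* of action $i$ is a maximal run of rounds in an epoch during which its level in Step 2 is constant. The stage is *completed* if Step 6 applies to $i$ in its last round.

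During a stage, $M_i$ never decreases and $w_i$ stays within a factor $U^2$ of $2^{-k_i}M_i$. The final records will therefore dominate the weights of all rounds, and can serve as the prior of a planting. The term $\eta_iI_t(i)$ raises the weight of informative actions, which will enforce the last constraint in (1). For both purposes the records must stay small. The next lemma shows that they do. Write $r_{t,i}=\langle p_t-e_i,\ell_t\rangle$.

**Lemma 4.** With probability at least $1-\delta/2$, the following hold in every epoch.

(a) The final records of all stages sum to at most $21\Lambda$.

(b) In a level-$k$ stage of action $i$, we have $\sum_tI_t(i)\le2^k\Lambda/\eta$ and $\sum_tr_{t,i}\le3\cdot2^k\Lambda/\eta$.

(c) If that stage is completed, then $\sum_tr_{t,i}\le-6\cdot2^k\Lambda/\eta$.

A completed stage thus pays for the next one. An epoch in which every action leaves level $0$ costs nothing, so it remains to control overflows.

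**Lemma 5.** We always have $\mathsf C(\Gamma_{1:T})\ge\sqrt T/2$. On the event of Lemma 4, if an epoch with parameter $h$ overflows, then $\mathsf C(\Gamma_{1:T})=\Omega(h/\Lambda^7)$.

Lemmas 3–5 are proved in Appendix A. They give the upper bound.

**Theorem 6.** Against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}=O\Big(\mathsf C(\Gamma_{1:T})\log^9\frac{KT}\delta\Big),$$
where $\Gamma_{1:T}$ is the realized sequence of games.

*Proof.* Work on the event of Lemma 4 and fix an action $i$. If $i$ completes a stage in an epoch, then (b) and (c) give $\sum_tr_{t,i}\le0$ over that epoch. Otherwise the sum is at most $3\Lambda/\eta=300\Lambda^2h$.

For each value of $h$, only the last epoch with that value can be of the second kind. Hence $\sum_{t=1}^Tr_{t,i}\le600\Lambda^2h_{\max}$, where $h_{\max}$ is the largest value used. Lemma 5 gives $h_{\max}=O(\Lambda^7\mathsf C)$.

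Finally, Azuma's inequality bounds $\sum_t(\ell_{t,i_t}-\langle p_t,\ell_t\rangle)$ by $O(\sqrt{T\Lambda})$ with probability at least $1-\delta/2$. ∎

## 4 A Matching Lower Bound for Every Sequence

**Theorem 7.** Every sequence of games satisfies $R^*(\Gamma_{1:T})=\Omega\big(\mathsf C(\Gamma_{1:T})/\log^2T\big)$.

We outline the argument here and give the proof in Appendix B. Since losses are unrestricted, the adversary can mix a planting with other outcomes so as to charge any bounded price for each action. This mixing does not increase the leakage. Prices proportional to $J_t$ stop the learner from collecting much information. By the last constraint in (1), they cost each action little before its deadline.

Two difficulties remain. First, favoring action $i$ may also favor the actions that the learner plays anyway. A two-action test shows that these side effects are small on average, so they can be priced too. Second, a learner who occasionally identifies $i$ might then do far better than $i$, cancelling its expected regret. We rematch distributions to actions by an optimal assignment. Under the dual prices, the planted action is a best action in every round up to its deadline.

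Combining Theorems 6 and 7 gives the main result. For the upper bound on $R^*$, take $\delta=1/T$.

**Corollary 8.** For every sequence, $R^*(\Gamma_{1:T})=\tilde\Theta(\mathsf C(\Gamma_{1:T}))$. Moreover, against any adaptive adversary, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}=O\Big(R^*(\Gamma_{1:T})\log^{11}\frac{KT}{\delta}\Big).$$

In particular, any worst-case expected regret bound for any learner in this model also holds for Algorithm 1 with high probability, up to logarithmic factors.

## 5 Time-Varying Feedback Graphs

Let $\Gamma_t$ be given by an arbitrary announced directed graph $G_t$. Write $a\to i$ when playing $a$ reveals the loss of $i$ in the round under discussion.

Losses in $[0,1]$ reduce to binary losses by replacing each observed loss with an independent Bernoulli variable of the same mean. By Azuma's inequality, this changes the regret by $O(\sqrt{T\log(K/\delta)})$ with probability $1-\delta$. So Corollary 8 covers such losses too.

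Define $\mathsf C_{\rm gr}(G_{1:T})$ as the supremum of those $R$ for which there exist

- a prior $\lambda\in\Delta_K$,
- deadlines $\tau_i$ whose maximum is attained at least twice, and
- gaps $\varepsilon_{t,i}\in[0,1]$ that vanish for $t>\tau_i$,

such that, for all $t$ and $a$,
$$\sum_{s,i}\lambda_i\varepsilon_{s,i}\ge R,\qquad\sum_{i:\,a\to i}\lambda_i\varepsilon_{t,i}^2\le\frac1R,\qquad\sum_{s\le\tau_a}\ \sum_{i:\,a\to i}\lambda_i\varepsilon_{s,i}^2\le1.\tag{2}$$

**Theorem 9.** For every graph sequence, $\mathsf C_{\rm gr}/8\le\mathsf C\le\mathsf C_{\rm gr}$. A plan can be obtained by minimizing an explicit convex function of $K$ nonnegative variables, whose value and gradient take $O(K^2)$ time to evaluate.

The familiar rates are easy to see in (2). For bandits with $K\le T$, a uniform prior and a constant gap $\varepsilon$ give the constraint $T\varepsilon^2/K\le1$, so $R=\varepsilon T=\sqrt{KT}$. Now suppose each of $d\ge2$ contenders is seen only by its own revealing action, which gets deadline $0$. The constraint is then $\varepsilon^2/d\le1/R$, so $R=d^{1/3}T^{2/3}$.

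For changing graphs, the deadlines make the direction of time matter.

**Proposition 10.** Let $T=m^4$ for an integer $m\ge2$, and let $K=mT+1$. There are graphs with all self-loops such that
$$R^*(G_1,\dots,G_T)=\tilde\Omega(T^{7/12})\qquad\text{and}\qquad R^*(G_T,\dots,G_1)=\tilde O(\sqrt T).$$

Consequently, no formula that ignores the order of the graphs can characterize the minimax regret. This rules out every formula built from sums or maxima of graph parameters. Both results are proved in Appendix C.

## 6 Conclusions and Open Problems

With unrestricted losses, one quantity determines the minimax regret of every feedback sequence up to logarithmic factors, and one online algorithm attains it with high probability.

Our logarithmic factors are large, and specialized algorithms have smaller ones on their worst-case sequences. The best possible ratio to $R^*$ is open. For general games, a plan requires a convex-concave program whose size grows with the outcome and signal sets, so it is natural to ask which models besides graphs have compact plans. Finally, our benchmark is a worst case over losses, and we do not obtain a small-loss version.

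## Appendix A. Omitted Details in Section 3

The facts (H1)–(H4) about Hellinger distance are collected in Appendix D.

### A.1 Proof of Lemma 3

Consider pairs $(p,v)$ with $p\in\Delta_K$ and $|v_i(a,\sigma)|\le p_ah_i/2$. They form a compact convex set. Put $f_i(a,\sigma)=v_i(a,\sigma)/p_a$, with value $0$ if $p_a=0$. For outcome distributions $\mu,\nu_1,\dots,\nu_K$, define
$$\Psi=\sum_iq_i\Big(\langle p-e_i,\ell(\nu_i)\rangle-\mathbb E_{\nu_i}\big[f_i-f_i^2/h_i\big]+\mathbb E_\mu\big[f_i+f_i^2/h_i\big]\Big).$$
First moments are linear in $v$, and second moments are nonnegative combinations of the terms $v_i(a,\sigma)^2/p_a$. So $\Psi$ is continuous on this set, convex in $(p,v)$, and affine in $(\mu,\nu)$. By the minimax theorem it has a saddle point. Fix one, and let $F$ be its value.

*The minimizer gives the estimators.* Set
$$\hat r_i=f_i+\max_x\big\{r_i(x)-\mathbb E_x[f_i-f_i^2/h_i]\big\}.$$
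Then $d_i(x)\ge\mathbb E_x[f_i^2]/h_i\ge\mathrm{Var}_x(\hat r_i)/h_i$ and $|\hat r_i|\le1+5h_i/4$. This proves (P1).

Evaluate $\Psi$ with $\mu$ replaced by a point mass at $x$, and with each $\nu_i$ replaced by a point mass attaining the maximum above. This gives
$$\langle p-q,\ell(x)\rangle+\langle q,d(x)\rangle\le F\qquad\text{for all }x.$$
Choosing $x$ with $\ell_a(x)=\mathbb 1\{p_a>q_a\}$ shows that $\frac12\|p-q\|_1\le F$. Hence $F\ge0$, and for every $x$ we have $|\langle q,r(x)\rangle|\le F$ and $\langle q,d(x)\rangle\le2F$.

*The maximizer gives the prices.* Let $I(a)=\frac14\sum_iq_ih_iH_a^2(\mu,\nu_i)$. Evaluate $\Psi$ at $p=e_a$ and
$$f_i=\frac{h_i}2\cdot\frac{Q_i-P}{Q_i+P},$$
where $P$ and $Q_i$ are the signal laws of $a$ under $\mu$ and $\nu_i$, and $0/0=0$. By (H2),
$$F+I(a)\le\ell_a(\bar\nu)-\sum_iq_i\ell_i(\nu_i).$$
So $I(a)\le1$, and averaging over $a\sim q$ gives $F+\langle q,I\rangle\le\mathrm{adv}(q,\nu)$. Therefore (P2) holds with $g=2\,\mathrm{adv}(q,\nu)\in[0,2]$.

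Finally, (H1) gives
$$H_a^2(\bar\nu,\nu_i)\le2H_a^2(\mu,\nu_i)+2\sum_jq_jH_a^2(\mu,\nu_j).$$
Multiplying by $q_ih_i$ and summing yields at most $8I(a)+8\beta I(a)\le16\beta I(a)$. This proves (P3). ∎

### A.2 Proof of Lemma 4

Let $\mathbb E_t$ condition on the past and on $(\Gamma_t,x_t)$. Note that $\Lambda\ge8$, $\ \eta_ih_i=1/(100\Lambda)$ and $|z_i|\le1/(20\Lambda)$. Since $g_t\le6\le h/U$, the costs of an epoch sum to at most $2h/U$.

**The potential.** Give each stage the capital $M\big(1+\frac1{1+u}\big)$, frozen after Step 5 of its last round. Let $\Phi$ be the total capital of the stages begun so far in the epoch.

Outside Step 5, capital is added in two ways. There are at most $KT$ stages, and each begins with capital $2/(KT)$. Step 1 adds at most $2$ in the first round. When the number of level-$0$ actions later falls from $n'$ to $n$, it adds at most $2n(1/n-1/n')\le2\ln(n'/n)$. These additions total at most $4+2\ln K\le\Lambda$.

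**One update.** Ignoring the factor $e^{\eta_iI_t(i)}$, the capital after Step 5 is $G(z_i)$, where
$$G(z)=\begin{cases}M\big(1+\frac1{1+u-z}\big),&z\le u,\\[2pt]2Me^{(z-u)/2},&z\ge u.\end{cases}$$
The derivative $G'$ is positive and continuous, $G'(0)=M/(1+u)^2$, and $\ln G'$ has slope in $[0,2]$. So for $|z|\le1/2$,
$$G(z)-G(0)\le G'(0)\,\frac{e^{2z}-1}2\le\frac M{(1+u)^2}(z+2z^2).$$
In particular $G(z_i)\le3M_i$. The omitted factor therefore adds at most $6M_i\eta_iI_t(i)\le6U^2\eta\,w_iI_t(i)$.

By (P2) and $\|w\|_1\le\Phi$, Step 5 multiplies $\Phi$ by at most $\exp(Y_t+6U^2\eta g_t)$, where
$$Y_t=\sum_i\pi_i(z_i+2z_i^2),\qquad\pi_i=\frac{M_i}{(1+u_i)^2\Phi}.$$
Here $\sum_i\pi_i\le1$ and $\pi_i\eta_i=\eta\,q_{t,i}\|w\|_1/\Phi$.

**Concentration.** By (P1), $d_i\le6h_i$, so
$$\mathbb E_t[\hat r_i^2]\le2+2d_i^2+4h_id_i\le2+16h_id_i.$$
It follows that $\mathbb E_t[z_i+2\Lambda z_i^2]\le\eta_i(r_{t,i}+2d_i+4\Lambda\eta)$. Jensen's inequality, the bound $e^s\le1+s+s^2$ for $|s|\le1$, and (P2) now give
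$$\mathbb E_t\big[e^{\Lambda Y_t}\big]\le1+\Lambda\sum_i\pi_i\,\mathbb E_t[z_i+2\Lambda z_i^2]\le\exp\big(\Lambda(3\eta g_t+4\Lambda\eta^2)\big).$$
Property (P1) also gives
$$\mathbb E_t\big[e^{\eta_ir_{t,i}-z_i}\big]\le\exp(-\eta_id_i+4\eta_i^2h_id_i)\le1.$$
Apply Lemma 13 from each starting round, and for each action in the second case. With failure probability at most $(K+1)Te^{-\Lambda}\le\delta/2$, every interval of rounds satisfies
$$\sum_tY_t\le1+\sum_t(3\eta g_t+4\Lambda\eta^2),\qquad\sum_t(\eta_ir_{t,i}-z_{t,i})\le\Lambda\quad\text{for all }i.\tag{3}$$

**Part (a).** Over any interval in an epoch, the logarithms of the growth factors from Step 5 sum to at most
$$1+(6U^2+3)\,\eta\cdot\frac{2h}U+4\Lambda\eta^2T\le1+1.4+0.6=3.$$
Each addition of capital thus grows by a factor of at most $e^3$, and $\Phi\le e^3\Lambda\le21\Lambda$ throughout. The capital of a stage is at least its record, which proves (a).

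**Parts (b) and (c).** A record starts at $1/(KT)$, and $\ln(21\Lambda KT)\le\Lambda$. So over any stage,
$$\frac12\sum_t(z_{t,i}-u_{t,i})_++\eta_i\sum_tI_t(i)\le\Lambda,$$
where $u_{t,i}$ is the drawdown before Step 5. This proves the bound on prices.

The drawdown update can be written as $u\leftarrow u-z+(z-u)_+$. Hence $\sum_tz_{t,i}\le2\Lambda-u_{\rm end}$, where $u_{\rm end}$ is the final drawdown of the stage. By (3),
$$\eta_i\sum_tr_{t,i}\le3\Lambda-u_{\rm end}.$$
We always have $u_{\rm end}\ge0$, and a completed stage has $u_{\rm end}>U-1\ge9\Lambda$. ∎

### A.3 Proof of Lemma 5

For the first claim, let $\lambda$ be uniform on $\{1,2\}$ and let all deadlines be $T$. In each round take outcomes $x^1,x^2$ with $\ell(x^i)=\mathbf 1-e_i$. For $i\in\{1,2\}$, let $\nu_{t,i}$ put mass $(1+T^{-1/2})/2$ on $x^i$ and the rest on the other outcome. Each round has advantage $1/(2\sqrt T)$. Its leakage is at most $1/T$ by (H1) and (H2). This is a planting of size $\sqrt T/2$.

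Now fix a run on which Lemma 4 holds, and an epoch that overflows. Let $b$ be an action that has level $0$ in its last round. Let $\nu_{t,i}$ and $\bar\nu_t$ be the distributions from (P3).

Step 1 ensures $\|w\|_1\ge U^{-2}$. By Lemma 4(a), every round of the epoch therefore has
$$\beta=\sum_iq_{t,i}2^{k_i}\le\bar\beta:=21\Lambda U^2.$$

**Choosing a level.** Since $r_{t,i}\ge-1$, Lemma 4(c) implies that every level used satisfies $2^k\le T$. So at most $\Lambda$ levels occur. Let $A_t^k$ be the set of actions other than $b$ that have level $k$ in round $t$. Because $\sum_iq_{t,i}(\nu_{t,i}-\bar\nu_t)=0$,
$$\mathrm{adv}(q_t,\nu_t)=\sum_k\rho_t^k,\qquad\text{where }\ \rho_t^k=\sum_{i\in A_t^k}q_{t,i}\,(\ell_b-\ell_i)(\nu_{t,i}-\bar\nu_t).$$
By (P3) and the overflow, some level $k$ has $\sum_t\rho_t^k\ge h/(24U\Lambda)$. Fix this level and write $A_t=A_t^k$.

**The planting.** Let $\tau_i$ be the last round of the epoch in which $i$ has level at most $k$. For $i\ne b$, let $\lambda_i$ be the final record of its level-$k$ stage divided by $42\Lambda$, or $0$ if there is no such stage. Put the remaining mass on $b$. Then $\lambda_b\ge1/2$, and $q_{t,i}\le2\bar\beta\lambda_i$ for $i\in A_t$.

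Let $\theta=1/(22400\,\bar\beta\Lambda^2)$ and $\zeta_t=\sum_{i\in A_t}q_{t,i}(\nu_{t,i}-\bar\nu_t)$. Both $\bar\nu_t+\zeta_t$ and $\bar\nu_t-\zeta_t$ are distributions, because $-\zeta_t$ is the same sum taken over $i\notin A_t$. For rounds of the epoch, define
$$\nu'_{t,i}=\bar\nu_t+\frac{\theta q_{t,i}}{\lambda_i}(\nu_{t,i}-\bar\nu_t)\quad(i\in A_t),\qquad\nu'_{t,b}=\bar\nu_t-\frac\theta{\lambda_b}\zeta_t,$$
and $\nu'_{t,i}=\bar\nu_t$ for all other $i$. In each round outside the epoch, give all actions the same distribution.

These are distributions and they respect the deadlines. Within the epoch, their $\lambda$-mixture is $\bar\nu_t$ and their advantage is $\theta\rho_t^k$.

**Leakage.** By convexity and (H3),
$$\begin{aligned}J_t(a)&\le\theta\sum_{i\in A_t}q_{t,i}H_a^2(\bar\nu_t,\nu_{t,i})+\theta H_a^2(\bar\nu_t,\bar\nu_t-\zeta_t)\\&\le7\theta\sum_{i\in A_t}q_{t,i}H_a^2(\bar\nu_t,\nu_{t,i})\le\frac{112\,\theta\bar\beta I_t(a)}{2^kh}=\frac{I_t(a)}{200\Lambda^22^kh}.\end{aligned}$$
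The last inequality is (P3). In particular $J_t(a)\le1/h$.

Summing Lemma 4(b) over levels $0,\dots,k$ shows that the prices $I_t(a)$ of the epoch, up to round $\tau_a$, total at most $2^{k+1}\Lambda/\eta=200\Lambda^22^kh$. Hence $\sum_{t\le\tau_a}J_t(a)\le1$. The planting therefore has size $\theta h/(24U\Lambda)=\Omega(h/\Lambda^7)$. ∎

## Appendix B. Proofs for Section 4

Let $B=2R^*$, and fix a learner whose expected regret is at most $B$ on every outcome sequence. We have $B\ge1$: the adversary can choose uniformly between $\mathbf 1-e_1$ and $\mathbf 1-e_2$ in the first round and use zero losses afterwards.

Fix a planting of size $R$. We must show $R=O(B\log^2T)$, so we may assume $B\le R$.

**Lemma 11.** For any prices $c_1,\dots,c_T\in[0,5]^K$, there are $p_1,\dots,p_T\in\Delta_K$ with the following property. Take any action $a$, time $\tau$, number $\epsilon\in[0,1/2]$ and outcome distributions $\nu'_t$. Put
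$$m_t=c_t+\epsilon\big(\ell(\nu'_t)-\ell(\mu_t)\big),\qquad V=\sum_{t\le\tau}\sum_jp_{t,j}H_j^2(\mu_t,\nu'_t).$$
If $m_t(j)-m_t(a)\ge f_t(j)-\kappa_t$ and $0\le f_t(j)\le\bar f_t$ for all $j$ and $t\le\tau$, then
$$\sum_{t\le\tau}\langle p_t,f_t\rangle\le7B+\sum_{t\le\tau}\kappa_t+\sqrt{\epsilon V}\sum_{t\le\tau}\bar f_t.\tag{4}$$
In particular, taking $\epsilon=0$,
$$\sum_{t\le\tau}\langle p_t,c_t\rangle\le7B+\sum_{t\le\tau}c_t(a).\tag{5}$$

*Proof.* Since losses are unrestricted, there is a distribution $\xi_t$ with $\ell(\xi_t)=(\mathbf 1-\ell(\mu_t)+c_t)/6$. In the *reference* environment, outcomes are independent with laws $\frac17\mu_t+\frac67\xi_t$. Let $p_t$ be the marginal law of $i_t$ in this environment.

In the *alternative* environment, replace $\mu_t$ by $(1-\epsilon)\mu_t+\epsilon\nu'_t$ for $t\le\tau$, keep $\xi_t$, and use zero losses after $\tau$. The mean loss vector in round $t\le\tau$ is $(\mathbf 1+m_t)/7$. The learner's guarantee therefore gives
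$$\mathbb E_{\rm alt}\sum_{t\le\tau}f_t(i_t)\le7B+\sum_{t\le\tau}\kappa_t.$$
By the chain rule, joint convexity of KL divergence and (H4), the histories up to time $\tau$ satisfy $\mathrm{KL}(\text{ref}\,\|\,\text{alt})\le2\epsilon V$. By Pinsker's inequality, their total variation distance is at most $\sqrt{\epsilon V}$. The sum $\sum_tf_t(i_t)$ lies in $[0,\sum_t\bar f_t]$, so (4) follows. ∎

**Proof of Theorem 7.** Let $b$ be an action with the latest deadline. Define
$$D_t(i,a)=(\ell_b-\ell_a)(\nu_{t,i}-\mu_t)\in[-2,2],\qquad S_t(a)=\sum_i\lambda_iD_t(i,a)_+.$$
Thus $D_t(i,a)$ is what $a$ gains on $b$ when $i$ is planted. We have $D_t(i,b)=0$ and $\sum_i\lambda_iD_t(i,i)=\mathrm{adv}(\lambda,\nu_t)$.

**Step 1: side effects are small.** We claim that every action $a$ satisfies
$$\sum_{t\le\tau_a}S_t(a)\le1792B.\tag{6}$$
This is trivial for $a=b$. For $a\ne b$, let
$$\zeta_t=\sum_{i:\,D_t(i,a)>0}\lambda_i(\nu_{t,i}-\mu_t).$$
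The complementary sum equals $-\zeta_t$. So both $\mu_t\pm\zeta_t$ are distributions, and $H_j^2(\mu_t,\mu_t\pm\zeta_t)\le J_t(j)$ by convexity. Also $(\ell_b-\ell_a)(\zeta_t)=S_t(a)$.

Use Lemma 11 with $\tau=\tau_a$, price $0$ on $a$ and $b$, and price $5$ on all other actions. By (5), the other actions are played at most $7B/5$ times in expectation. By (1), both alternatives then have $V\le2+7B/(5R)\le4$.

Set $\epsilon=1/64$ and apply (4) twice with $\kappa_t=0$:

- for $\mu_t+\zeta_t$, with comparator $a$ and $f_t(j)=\epsilon S_t(a)\mathbb 1\{j\ne a\}$;
- for $\mu_t-\zeta_t$, with comparator $b$ and $f_t(j)=\epsilon S_t(a)\mathbb 1\{j=a\}$.

Adding the results gives $\epsilon\sum_{t\le\tau_a}S_t(a)\le14B+\frac\epsilon2\sum_{t\le\tau_a}S_t(a)$, which is (6).

**Step 2: rematching.** Fix a round $t$ and write $\lambda_a^t=\lambda_a\mathbb 1\{t\le\tau_a\}$. For $s\in(0,1]$, let
$$\phi(s)=\max\Big\{\sum_{i,a}\pi(i,a)D_t(i,a):\ \pi\ge0,\ \ \sum_a\pi(i,a)\le s\lambda_i,\ \ \sum_i\pi(i,a)\le\lambda_a^t\Big\}.$$
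The dual program minimizes $s\langle\lambda,y\rangle+\langle\lambda^t,v\rangle$ over $y,v\ge0$ with $y(i)+v(a)\ge D_t(i,a)$.

The diagonal assignment gives $\phi(1)\ge\mathrm{adv}(\lambda,\nu_t)$, because $D_t(i,\cdot)=0$ for $t>\tau_i$. Also $\phi(s)\le2s$. Put $L=\lceil\log_2T\rceil$. By telescoping, some $s\in\{2^{-L},\dots,2^{-1}\}$ satisfies
$$\phi(2s)-\phi(s)\ge\frac{\mathrm{adv}(\lambda,\nu_t)-2/T}L.$$
Take optimal solutions $\pi$ and $(y,v_t)$ at this $s$. We may assume $v_t(a)=\max_i(D_t(i,a)-y(i))_+$, so that $v_t\in[0,2]^K$ and $v_t(b)=0$. Weak duality at $2s$ gives $s\langle\lambda,y\rangle\ge\phi(2s)-\phi(s)$.

For each $a$ with $\lambda_a^t>0$, define
$$\nu'_{t,a}=\mu_t+\sum_i\frac{\pi(i,a)}{\lambda_a}(\nu_{t,i}-\mu_t),\qquad n_{t,a}=\sum_i\frac{\pi(i,a)}{\lambda_a}\,y(i),$$
and let $D'_t(a,j)=(\ell_b-\ell_j)(\nu'_{t,a}-\mu_t)$. Dual feasibility and complementary slackness give
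$$D'_t(a,j)\le n_{t,a}+v_t(j)\quad\text{for all }j,\text{ with equality for }j=a.\tag{7}$$
Complementary slackness also gives $\sum_a\lambda_a^tn_{t,a}=s\langle\lambda,y\rangle$. By convexity and $\sum_a\pi(i,a)\le\lambda_i$,
$$\sum_a\lambda_a^tD'_t(a,j)_+\le S_t(j),\qquad\sum_a\lambda_a^tH_j^2(\mu_t,\nu'_{t,a})\le J_t(j).\tag{8}$$
For $\lambda_a>0$, put $N_a=\sum_{t\le\tau_a}n_{t,a}$. The equality in (7) shows that $0\le N_a\le2T$. Summing over rounds,
$$\sum_a\lambda_aN_a\ge(R-2)/L.\tag{9}$$

**Step 3: a tail bound for $N_a$.** Fix $z\ge14400B$ and let $\epsilon=7200B/z\le1/2$. Use Lemma 11 with the prices $c_t=\epsilon v_t+BJ_t+S_t\in[0,4]^K$. Inequality (5) with comparator $b$ gives
$$\sum_{t\le\tau_b}\langle p_t,BJ_t+S_t\rangle\le8B.$$
Define
$$X_a=\sum_{t\le\tau_a}\sum_jp_{t,j}D'_t(a,j)_+,\qquad V_a=\sum_{t\le\tau_a}\sum_jp_{t,j}H_j^2(\mu_t,\nu'_{t,a}).$$
By (8), $\sum_a\lambda_aX_a\le8B$ and $\sum_a\lambda_aV_a\le8$.

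Now take the alternative $\nu'_{t,a}$, with comparator $a$ and $\tau=\tau_a$. Let $\kappa_t=BJ_t(a)+S_t(a)$. By (7) and $v_t\ge0$,
$$m_t(j)-m_t(a)\ge\epsilon\big(n_{t,a}+v_t(j)-D'_t(a,j)\big)-\kappa_t\ge\epsilon\big(n_{t,a}-D'_t(a,j)_+\big)_+-\kappa_t.$$
By (1) and (6), $\sum_{t\le\tau_a}\kappa_t\le1793B$. Apply (4) with $\bar f_t=\epsilon n_{t,a}$ and divide by $\epsilon$:
$$N_a\le X_a+z/4+N_a\sqrt{\epsilon V_a}.$$
So $N_a>z$ forces $X_a>z/4$ or $\epsilon V_a>1/4$. By Markov's inequality,
$$\lambda\{a:N_a>z\}\le32B/z+32\epsilon=O(B/z).$$
Integrating over $z\le2T$, and bounding the probability by $1$ for $z<14400B$, gives $\sum_a\lambda_aN_a=O(B\log T)$. With (9), this yields $R=O(B\log^2T)$. ∎

## Appendix C. Proofs for Section 5

On $\{0,1\}^K$, let $\chi_i(x)=1-2x_i$. Suppose $\nu$ has density $1+\sum_is_i\chi_i$ with respect to the uniform distribution $\mu$. Then (H2) and the orthonormality of the $\chi_i$ give
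$$\ell_i(\nu)=\frac{1-s_i}2,\qquad H_a^2(\mu,\nu)\le\sum_{i:\,a\to i}s_i^2.\tag{10}$$

### C.1 Proof of Theorem 9

**The formula.** Given a planting, let $\varepsilon_{t,i}=(\ell_i(\mu_t)-\ell_i(\nu_{t,i}))_+$. If $a\to i$, then $\varepsilon_{t,i}^2\le H_a^2(\mu_t,\nu_{t,i})$ by (H2). So (1) implies (2). If only one action $b$ has the latest deadline, then $\lambda_b(\nu_{t,b}-\mu_t)=0$ after the second-latest deadline. We can then lower $\tau_b$ and set its later gaps to zero at no cost. Hence $\mathsf C\le\mathsf C_{\rm gr}$.

Conversely, suppose (2) holds. Of two actions with the latest deadline, one contributes at most half of the first sum. Call it $b$. Put $\lambda'_i=\lambda_i/2$ for $i\neq b$, and give $b$ the remaining mass. Let $\nu_{t,i}$ have density $1+\varepsilon_{t,i}\chi_i$ for $i\ne b$, and let $\nu_{t,b}$ have density
$$1-\sum_{i\ne b}\frac{\lambda'_i}{\lambda'_b}\,\varepsilon_{t,i}\chi_i.$$
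The mixture is uniform. By (10), the total advantage is at least $R/8$, and $J_t(a)\le\sum_{i:\,a\to i}\lambda_i\varepsilon_{t,i}^2$. Hence $\mathsf C\ge\mathsf C_{\rm gr}/8$.

**The plan.** For $y\in\mathbb R_+^K$ and $i\ne j$, define
$$W_i=\sum_{a:\,a\to i}(q_a+y_a),\qquad\gamma_{ij}=\frac\beta{h_i+h_j},\qquad f_{ij}=\frac{\gamma_{ij}}{\gamma_{ij}+W_i},\qquad F=\sum_{i\ne j}q_iq_jf_{ij}.$$
Choose $y$ to minimize the convex function $\|y\|_1+F$. Set
$$p=\frac{q+y}{1+\|y\|_1},\qquad g=6F,\qquad I(a)=-\frac{\partial F}{\partial y_a}=\sum_{i\ne j:\ a\to i}\frac{q_iq_jf_{ij}^2}{\gamma_{ij}}.$$
The optimality conditions give $I(a)\le1$ and $\langle y,I\rangle=\|y\|_1$. Moreover,
$$\langle q+y,I\rangle=\sum_{i\ne j}q_iq_jf_{ij}(1-f_{ij})\le F\le1.$$
Thus $\langle q,I\rangle\le F$ and $|\langle p-q,\ell\rangle|\le\|y\|_1\le F$.

The estimators use implicit exploration (Kocák et al., 2014). When $a$ is played, let
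$$\hat\ell_{ij}=\frac{(1+\|y\|_1)\,\ell_i\,\mathbb 1\{a\to i\}}{W_i+\gamma_{ij}},\qquad\hat r_i=\|y\|_1+\sum_{j\ne i}q_j\big(\hat\ell_{ji}-\hat\ell_{ij}+2f_{ji}+f_{ij}\big).$$
The variable $\hat\ell_{ij}$ lies in $[0,2/\gamma_{ij}]$, has mean $\ell_i(1-f_{ij})$, and has second moment at most $2f_{ij}/\gamma_{ij}$.

Put $v_i=\sum_{j\ne i}q_j(f_{ij}+f_{ji})$. The formula for the mean gives $v_i\le d_i\le2\|y\|_1+2v_i$. Since $\langle q,v\rangle=2F$, we get $\langle q,d\rangle\le6F$. This proves (P2).

The definition of $\beta$ gives $\sum_{j\neq i}q_j/\gamma_{ij}\le2h_i$. Hence $|\hat r_i|\le4+4h_i\le5h_i$. By Cauchy–Schwarz,
$$\mathrm{Var}(\hat r_i)\le2h_i\sum_{j\ne i}q_j\gamma_{ij}\,\mathbb E\big[\hat\ell_{ji}^2+\hat\ell_{ij}^2\big]\le4h_iv_i.$$
This proves (P1).

For (P3), let $\nu_i$ have density $1+\frac12\sum_{j\ne i}q_j(f_{ij}\chi_i-f_{ji}\chi_j)$. The $q$-mixture is uniform, and $\mathrm{adv}(q,\nu)=F/4=g/24$. By (10) and Jensen's inequality,
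$$\sum_iq_ih_iH_a^2(\bar\nu,\nu_i)\le\frac14\sum_{i\ne j:\ a\to i}q_iq_j(h_i+h_j)f_{ij}^2=\frac\beta4I(a).\qquad∎$$

### C.2 Proof of Proposition 10

The actions are a revealing action $\star$ and blocks $B_1,\dots,B_m$ of $T$ actions each. There are $m$ phases of $m^3$ rounds. In phase $j$, each action in $B_j$ is observed only by itself, by $\star$, and by the actions in $B_1\cup\dots\cup B_{j-1}$. Every action outside $B_j$ is observed by all actions.

**Phases in the order $1,\dots,m$.** Take $\lambda$ uniform on the union of the blocks, and $\tau_\star=0$. Give each action in $B_j$ the gap $m^{-2/3}$ during phase $j$, gap zero otherwise, and a deadline at the end of that phase.

The three sums in (2) are then equal to $m^{7/3}$, at most $m^{-7/3}$, and at most $1$, respectively. The last bound holds because, up to its deadline, an action observes no positive gap but its own. So $\mathsf C_{\rm gr}\ge m^{7/3}=T^{7/12}$.

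**Phases in the order $m,\dots,1$.** Consider any solution of (2). An action with the latest deadline sees all pairs $(t,i)$ in which $i$ lies outside the block of the current phase. By the third constraint and Cauchy–Schwarz, these pairs contribute at most $\sqrt T$ to the first sum.

If no other pair contributes, we are done. Otherwise, let $j$ be the smallest index such that some $a\in B_j$ has a positive gap in phase $j$. The phases with larger index precede $\tau_a$, and $a$ observes every action in them. So they contribute at most $\sqrt T$. The second constraint for $\star$ shows that phase $j$ contributes at most $m^3R^{-1/2}$.

Therefore $R\le2m^2+m^3R^{-1/2}$, which forces $R\le3m^2=3\sqrt T$. Corollary 8 and Theorem 9 complete the proof. ∎

## Appendix D. Auxiliary Lemmas

**Lemma 12.** Let $P,Q$ be distributions on a finite set.

- **(H1)** $H$ is a metric. Its square is jointly convex and does not increase when both distributions pass through the same channel.
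- **(H2)** $\mathrm{TV}(P,Q)^2\le H^2(P,Q)\le\sum\frac{(P-Q)^2}{P+Q}\le2H^2(P,Q)$.
- **(H3)** If $P+Z$ and $P-Z$ are both distributions, then $H^2(P,P-Z)\le6H^2(P,P+Z)$.
- **(H4)** For $\epsilon\in[0,1/2]$, $\ \mathrm{KL}\big(P\,\|\,(1-\epsilon)P+\epsilon Q\big)\le2\epsilon H^2(P,Q)$.

*Proof.* (H1) and (H2) are standard. For (H3), we have $|Z|\le P$. Therefore $H^2(P,P\pm Z)=\sum Z^2/(\sqrt P+\sqrt{P\pm Z})^2$ lies between $\frac16\sum Z^2/P$ and $\sum Z^2/P$. For (H4), bound the KL divergence by the $\chi^2$ divergence, which is
$$\sum\frac{\epsilon^2(P-Q)^2}{(1-\epsilon)P+\epsilon Q}\le\epsilon\sum\frac{(P-Q)^2}{P+Q},$$
and apply (H2). ∎

**Lemma 13 (Ville's inequality).** Let $(X_t)$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[e^{X_t}\mid\mathcal F_{t-1}]\le1$ for all $t$. Then for every $\Lambda>0$, with probability at least $1-e^{-\Lambda}$, we have $\sum_{t\le n}X_t\le\Lambda$ for all $n$.
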